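\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rp}{\mathcal{R}_p}
\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\dn}{{\downarrow}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{On Structured Realizability and the Multiplicity\\ of Fixed Modes: A Sharp Threshold}
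\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider proper rational systems over a transitively closed acyclic graph with delay-free links. Lessard, Kristalny and Rantzer proved that if a structured controller stabilizes a structured plant, then both have structured realizations that are stabilizable and detectable. In this paper, we determine how much instability this conclusion tolerates. If the smallest crown of the graph has size $\gamma$, it is enough that the loop be well-posed and that each unstable closed-loop eigenvalue have geometric multiplicity at most $\gamma-2$. The number of unstable eigenvalues and the sizes of their Jordan blocks are unrestricted. The bound is the best possible for every graph and every Jordan structure. Under this hypothesis, which includes all plants with a structured stabilizing controller, we give an explicit formula for a structured realization. Finally, we show that when the graph is part of the input and no such hypothesis is made, deciding structured realizability is complete for the existential theory of the reals, and hence NP-hard.
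\end{abstract}

\section{Introduction}\label{sec:intro}

A linear system over a directed graph can respect the graph in two ways. Its transfer matrix may have the sparsity of the adjacency matrix $\cS$, or it may have a stabilizable and detectable realization whose four matrices all have that sparsity. The second property is called \emph{$\cS$-realizability}. It means that the states can be distributed among the nodes without creating hidden unstable modes.

Lessard, Kristalny and Rantzer~\cite{lkr} showed that the first property does not imply the second. Their main theorem gives a sufficient condition: if a structured controller $K$ stabilizes a structured plant $G$, then $G$ and $K$ are both $\cS$-realizable. It leaves open what happens when the plant has an unstable mode that structured feedback cannot move.

To see what is involved, consider the two systems~\eqref{eq:ex} on the graph of Figure~\ref{fig:crown}. Each has McMillan degree two, with both poles at $s=1$. Their diagonal blocks vanish, so neither has a structured stabilizing controller~\cite[Cor.~13]{lkr}.

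\begin{figure}[ht]
\begin{equation}\label{eq:ex}
G_i=\bmat{0&0\\H_i&0},\quad
H_1=\bmat{\frac1{s-1}&0&0\\[2pt] \frac1{(s-1)^2}&\frac1{s-1}&0\\[2pt]0&0&0},\quad
H_2=\frac1{s-1}\bmat{1&0&-1\\-1&1&0\\0&-1&1}
\end{equation}
\centering
\begin{tikzpicture}[thick,>=latex,block/.style={circle,draw,minimum height=2em}]
\node[block](n1) at (0,1.5){$1$};
\node[block](n2) at (2,1.5){$2$};
\node[block](n3) at (4,1.5){$3$};
\node[block](n4) at (0,0){$4$};
\node[block](n5) at (2,0){$5$};
\node[block](n6) at (4,0){$6$};
\draw[->](n1)--(n4); \draw[->](n1)--(n5);
\draw[->](n2)--(n5); \draw[->](n2)--(n6);
\draw[->](n3)--(n6); \draw[->](n3)--(n4);
\end{tikzpicture}
\caption{A crown of size three, and two systems defined over it.\label{fig:crown}}
\end{figure}

The system $G_1$ is $\cS$-realizable, with one state at node~1 and one at node~5:
\[
\dot x_1=x_1+u_1,\qquad \dot x_5=x_5+x_1+u_2,\qquad y_4=x_1,\qquad y_5=x_5 .
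\]
The system $G_2$ is not, as we show in Appendix~\ref{app:counter}. The difference is that the pole of $G_1$ has one independent eigenvector, while the pole of $G_2$ has two.

We show that counting eigenvectors gives a sharp rule on every transitively closed acyclic graph. Let $\gamma\in\{2,3,\dots,\infty\}$ be the size of the smallest \emph{crown} in the graph. Crowns are alternating cycles like the one in Figure~\ref{fig:crown}; see Definition~\ref{def:crown}. Our main result is the following.
\begin{quote}\itshape
Suppose structured systems $G$ and $K$ form a well-posed feedback loop, and every unstable closed-loop eigenvalue has geometric multiplicity at most $\gamma-2$. Then $G$ and $K$ are $\cS$-realizable. On every graph with $\gamma<\infty$, this becomes false if $\gamma-2$ is replaced by $\gamma-1$.
\end{quote}
The theorem of~\cite{lkr} is the case of multiplicity zero. Its hypothesis can therefore be relaxed in this way precisely when $\gamma\ge3$. On every graph, including those with $\gamma=2$, our proof gives a formula for the realization in terms of unobservable subspaces. This supplies, for all structurally stabilizable plants, the explicit construction asked for in~\cite{lkr}. We also prove that without a bound on the multiplicities, deciding $\cS$-realizability is as hard as solving polynomial equations over the reals.

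Section~\ref{sec:lit} reviews related work, and Section~\ref{sec:prelim} introduces crowns and fixed modes. Section~\ref{sec:simple} treats two simple situations, from which the main results are derived in Section~\ref{sec:main}. We conclude in Section~\ref{sec:conclusion}. The counterexamples and the hardness proof are in the appendices.

\section{Literature Review}\label{sec:lit}

The closest earlier work is~\cite{lkr}, whose framework we adopt. Besides the theorem quoted above, it gives constructions for stable systems and for chains. Vamsi and Elia~\cite{vamsi}, Rantzer~\cite{rantzer}, and Naghnaeian, Voulgaris and Elia~\cite{nve} study the synthesis of controllers that can be implemented over a network. Rantzer remarks that no simple test is known for his related notion of network realizability.

Systems over transitively closed acyclic graphs are also called poset-causal. Their controllability and observability are studied by ter~Horst and Zeelie~\cite{thz}, who obtain a structure-preserving Kalman reduction that need not be minimal. Du and Li~\cite{duli} consider minimal realizations with an arbitrary prescribed support, and show that existence is equivalent to the solvability of polynomial equations. To our knowledge, no earlier work relates structured realizability to the multiplicity of fixed modes.

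Fixed modes were introduced by Wang and Davison~\cite{wd} and characterized by rank conditions in~\cite{ac}. Geometric multiplicity is compared with a graph parameter in the work of Pajic et al.~\cite{pajic}, where the parameter is vertex connectivity and the question is stabilization by in-network computation.

The form of our threshold was suggested by a result on sparse positive semidefinite matrices. Blekherman, Sinn and Velasco~\cite{bsv} showed that if the shortest chordless cycle of length at least four in the sparsity graph has length $\ell$, then extreme rays have rank one or rank at least $\ell-2$. We do not use their methods. Crowns are classical obstructions in lattice theory~\cite{kr}. Lemma~\ref{lem:leaf} is a standard fact about acyclic hypergraphs~\cite{fagin}, which we prove by the spanning tree method of~\cite{bg}. Lemma~\ref{lem:few} is a form of Nakayama's lemma, and our use of it is in the spirit of Huhn's weak distributive laws~\cite{huhn}. Regarding complexity, best approximation by a product of two matrices with fixed supports is known to be NP-hard~\cite{lrg}.

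\section{Preliminaries}\label{sec:prelim}

\subsection{Directed Graphs and Crowns}

Our graphs have nodes $1,\dots,N$, and $j\to i$ denotes an edge from $j$ to $i$. As in~\cite{lkr}, we assume throughout that $\to$ is reflexive and transitive, and has no cycles other than self-loops. The nodes are labeled so that $j\to i$ implies $j\le i$. The adjacency matrix has $\cS_{ij}=1$ if $j\to i$ and $\cS_{ij}=0$ otherwise. We write $\dn j=\{i\mid j\to i\}$ for the set of nodes downstream of $j$.

\begin{defn}[Crowns]\label{def:crown}
For $r\ge3$, a \emph{crown of size $r$} consists of nodes $a_1,\dots,a_r$ and $b_1,\dots,b_r$ such that
\[
a_p\to b_q \iff q\in\{p,p+1\}\pmod r .
\]
A \emph{crown of size $2$} consists of nodes $a_1,a_2,b_1,b_2$ such that $a_p\to b_q$ for all $p,q$, but no single node $l$ satisfies $a_p\to l\to b_q$ for all $p,q$. We denote by $\gamma=\gamma(\cS)$ the smallest size of a crown, with $\gamma=\infty$ if there is none.
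\end{defn}

The definition forces the $2r$ nodes of a crown to be distinct, so they form a cycle in the underlying undirected graph. In particular, a graph that consists of a single crown of size $r$ has $\gamma=r$. The counterexample in~\cite{lkr} is defined over a crown of size two. Chains have $\gamma=\infty$.

\begin{lem}\label{lem:join}
If $\gamma\ge3$, then for any nodes $j$ and $l$, the set $\dn j\cap\dn l$ is either empty or equal to $\dn h$ for some node $h$.
\end{lem}
\begin{proof}
Suppose the set is nonempty. Let $h$ be its smallest element and let $b$ be any of its elements. Since $j,l,h,b$ is not a crown of size two, some $c\in\dn j\cap\dn l$ satisfies $c\to h$ and $c\to b$. Then $c\le h$, so $c=h$ and $b\in\dn h$. The reverse inclusion follows from transitivity.
\end{proof}

\subsection{Structured Realizability}

Systems are linear, time-invariant and continuous-time. We write $\Rp$ for the proper real rational functions and $\RHinf$ for the stable ones. A point $\lambda\in\Cx$ is \emph{unstable} if $\re\lambda\ge0$.

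An \emph{index set} is an $N$-tuple of nonnegative integers. For index sets $k,m$ and a commutative ring $\mathbb{F}$, the set $\cS(\mathbb{F},k,m)$ consists of the block matrices $M$ with $M_{ij}\in\mathbb{F}^{k_i\times m_j}$ and $M_{ij}=0$ unless $j\to i$. We call such matrices \emph{structured}. Products of structured matrices are structured, by transitivity. So is the inverse of an invertible matrix in $\cS(\Cx,m,m)$, since it is a polynomial in that matrix.

\begin{defn}[Structured realizability~\cite{lkr}]
A realization $(A,B,C,D)$ of $G\in\cS(\Rp,k,m)$ is \emph{structured} if all four matrices are real and structured, for some index set $n$ partitioning the state. We say that $G$ is \emph{$\cS$-realizable} if it has a structured realization that is stabilizable and detectable.
\end{defn}

For any realization, structured or not, $B_j$ denotes the columns of $B$ that belong to the inputs of node $j$, and $C_i$ denotes the rows of $C$ that belong to the outputs of node $i$.

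Every $G$ splits uniquely as $G=G_s+G_u$, where $G_s$ is stable and $G_u$ is strictly proper with only unstable poles. The splitting is entrywise, so both parts are structured when $G$ is. A stabilizable and detectable realization of $G$ can be block-diagonalized into a stable part and an unstable part. By the PBH test, the unstable part is a minimal realization of $G_u$.

\subsection{Feedback Loops and Fixed Modes}

Let $G$ and $K$ have stabilizable and detectable realizations, not necessarily structured. Their feedback loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x&=A_Gx+B_Gu, &\qquad y&=C_Gx+D_Gu,\\
\dot\xi&=A_K\xi+B_Ky, & u&=C_K\xi+D_Ky .
\end{aligned}
\end{equation}
The loop is \emph{well-posed} if $I-D_GD_K$ is invertible. In that case $u$ and $y$ can be eliminated, and we denote by $\bar A$ the resulting state matrix for $(x,\xi)$. It is standard that $K$ internally stabilizes $G$ if and only if the loop is well-posed and $\bar A$ is Hurwitz~\cite[Prop.~6]{lkr}. If some structured $K$ stabilizes $G$, then $G$ is \emph{$\cS$-stabilizable}.

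A fixed mode is an eigenvalue that survives every structured feedback. We need to know how many of its eigenvectors survive.

\begin{defn}[Fixed-mode multiplicity]\label{def:d}
Suppose $G\in\cS(\Rp,k,m)$, and let $(A,B,C)$ be a minimal realization of $G_u$. Define
\[
d_\lambda(G)=\min_{F\in\cS(\Cx,m,k)}\dim\ker(\lambda I-A-BFC),
\qquad d(G)=\max_{\lambda\in\Cx}d_\lambda(G).
\]
\end{defn}

These numbers do not depend on the minimal realization. Taking $F=0$ shows that $d_\lambda(G)=0$ unless $\lambda$ is an unstable pole of $G$. The minors of $\lambda I-A-BFC$ are polynomials in $F$, so the minimum is attained by almost every real structured $F$.

\section{Simple Cases}\label{sec:simple}

Two situations cause no difficulty: stable poles, and linear relations that involve fewer than $\gamma$ nodes. The general result will be reduced to these.

\subsection{Stable Poles}

Stable structured systems are $\cS$-realizable, by realizing each block column separately~\cite[Lem.~8]{lkr}. The next statement removes stable poles from the problem entirely.

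\begin{prop}\label{prop:unstable}
Suppose $G$ is structured, and let $(A,B,C)$ be a minimal realization of $G_u$ of order $\nu$. Then $G$ is $\cS$-realizable if and only if there is a decomposition $\R^\nu=X_1\oplus\dots\oplus X_N$ such that the subspaces $V_j=\bigoplus_{l\in\dn j}X_l$ satisfy
\begin{equation}\label{eq:V}
AV_j\subseteq V_j,\qquad \im B_j\subseteq V_j,\qquad C_iV_j=0\ \text{ for } i\notin\dn j .
\end{equation}
\end{prop}
\begin{proof}
Condition~\eqref{eq:V} says that $(A,B,C)$ is structured in a basis adapted to the decomposition. If it holds, connect this realization in parallel with a structured realization of $G_s$ whose state matrix is Hurwitz, and group the states by node. The result is structured, and it is stabilizable and detectable by the PBH test.

Conversely, let $(\hat A,\hat B,\hat C,\hat D)$ be a structured, stabilizable and detectable realization of $G$. Let $\Pi$ be the spectral projector of $\hat A$ for the unstable eigenvalues. Then $(\hat A|_{\im\Pi},\Pi\hat B,\hat C|_{\im\Pi})$ is a minimal realization of $G_u$, so we may identify it with $(A,B,C)$. Being a real polynomial in $\hat A$, the matrix $\Pi$ is structured. In particular it is block triangular, and its diagonal blocks $\Pi_{ll}$ are idempotent.

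Let $E_l$ be the inclusion of the $l$th state block, and put $X_l=\Pi E_l(\im\Pi_{ll})$. For $z\in\im\Pi_{ll}$, the vector $\Pi E_lz$ has $z$ in block $l$ and vanishes in the blocks outside $\dn l$. Hence the $X_l$ are independent, and $\dim X_l=\rank\Pi_{ll}$.

The subspace $\hat V_j=\bigoplus_{l\in\dn j}\im E_l$ is invariant under $\hat A$ and $\Pi$. The restriction of $\Pi$ to $\hat V_j$ is an idempotent with trace $\sum_{l\in\dn j}\rank\Pi_{ll}$. Counting dimensions gives $\Pi\hat V_j=\bigoplus_{l\in\dn j}X_l=V_j$, and in the same way $\im\Pi=\bigoplus_lX_l$. Now~\eqref{eq:V} follows, because $\Pi$ commutes with $\hat A$, $\im\hat B_j\subseteq\hat V_j$, and $\hat C_i\hat V_j=0$ for $i\notin\dn j$.
\end{proof}

\subsection{Small Sets of Nodes}

Let $(A,B,C)$ be a minimal realization of a strictly proper structured transfer matrix. The largest subspace that could serve as $V_j$ in~\eqref{eq:V} is
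\begin{equation}\label{eq:W}
W_j=\{x\mid C_iA^tx=0\ \text{ for all } t\ge0 \text{ and all } i\notin\dn j\},
\end{equation}
the set of states that can be observed only downstream of $j$. If we define
\[
\supp x=\{i\mid C_iA^tx\ne0\text{ for some }t\ge0\},
\]
then $x\in W_j$ if and only if $\supp x\subseteq\dn j$. The support of a sum lies in the union of the supports. By observability, only $x=0$ has empty support. We use the same notation for the complexified subspaces, and the lemmas below hold over both fields.

\begin{lem}\label{lem:W}
The subspaces~\eqref{eq:W} have the following properties.
\begin{enumerate}[(i)]
\item $\im B_j\subseteq W_j$, and $W_l\subseteq W_j$ whenever $j\to l$.
\item $W_j$ is invariant under $A+BFC$ for every constant structured $F$.
\item $W_1+\dots+W_N$ is the whole state space.
\end{enumerate}
\end{lem}
\begin{proof}
The Markov parameters $C_iA^tB_j$ vanish for $i\notin\dn j$, and $j\to l$ implies $\dn l\subseteq\dn j$. This gives~(i). Invariance under $A$ is clear from~\eqref{eq:W}. For $x\in W_j$, write
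\begin{equation}\label{eq:BFC}
BFCx=\sum_{i\to l}B_lF_{li}C_ix .
\end{equation}
Each nonzero term has $j\to i\to l$, so it lies in $W_l\subseteq W_j$. This gives~(ii). The sum in~(iii) is $A$-invariant and contains $\im B$, so~(iii) follows from controllability.
\end{proof}

We want to find one basis adapted to all the $W_j$. The obstacle is that intersections of subspaces need not distribute over sums. We now show that they do when fewer than $\gamma$ nodes are involved.

\begin{lem}\label{lem:leaf}
Let $J$ be a set of nodes with $2\le|J|<\gamma$. There are distinct $p,q\in J$ such that $\dn p\cap\dn l\subseteq\dn q$ for every $l\in J\setminus\{p\}$.
\end{lem}
\begin{proof}
In the complete undirected graph on $J$, give the edge $\{j,l\}$ the weight $|\dn j\cap\dn l|$, and choose a spanning tree of maximum weight. Call a path $j_0,\dots,j_h$ in this tree \emph{good} if $\dn j_0\cap\dn j_h\subseteq\dn j_t$ for all $t$. If all paths are good, we may take $p$ to be a leaf and $q$ its neighbor.

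Otherwise, let $j_0,\dots,j_h$ be a shortest path that is not good. Then $h\ge2$, and some $v\in\dn j_0\cap\dn j_h$ is missing from some $\dn j_t$. In fact $v$ lies in no $\dn j_t$ with $0<t<h$. If it did, the two shorter paths meeting at $j_t$ would place $v$ in all of the sets.

For $0\le t<h$, exchanging the edge $\{j_t,j_{t+1}\}$ for $\{j_0,j_h\}$ gives another spanning tree. Therefore
\[
|\dn j_t\cap\dn j_{t+1}|\ \ge\ |\dn j_0\cap\dn j_h| .
\]
The node $v$ belongs to the set on the right but not to the set on the left. So some node $v_t$ belongs to the set on the left but not to the set on the right. The set $I_t=\{\tau\mid j_\tau\to v_t\}$ then contains $t$ and $t+1$, but not both $0$ and $h$.

Take a shortest sequence $0=\tau_1,\dots,\tau_r=h$ in which each two consecutive terms lie in a common $I_t$. The sequence $0,1,\dots,h$ qualifies and the sequence $0,h$ does not, so $3\le r\le h+1\le|J|$. Put $a_i=j_{\tau_i}$ and $b_1=v$. For $1\le i<r$, put $b_{i+1}=v_t$, where $I_t$ contains $\tau_i$ and $\tau_{i+1}$. This $I_t$ contains no other term, since otherwise the sequence could be shortened. Thus $b_{i+1}$ is downstream of $a_i$ and $a_{i+1}$ only, and $b_1$ is downstream of $a_r$ and $a_1$ only. We have found a crown of size $r<\gamma$, a contradiction.
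\end{proof}

\begin{lem}\label{lem:dist}
If $j\notin J$ and $|J|\le\gamma-2$, then
\[
W_j\cap\sum_{l\in J}W_l=\sum_{l\in J}(W_j\cap W_l).
\]
\end{lem}
\begin{proof}
The right side is contained in the left. We prove the other inclusion by induction on $|J|$, the case $J=\emptyset$ being trivial. An element $x_j$ of the left side satisfies a relation
\[
x_j+\sum_{l\in J}x_l=0,\qquad x_l\in W_l .
\]
Apply Lemma~\ref{lem:leaf} to $J\cup\{j\}$ to obtain $p$ and $q$. The relation shows that
\[
\supp x_p\ \subseteq\ \dn p\cap\bigcup_{l\in(J\cup\{j\})\setminus\{p\}}\dn l\ \subseteq\ \dn q,
\]
so $x_p\in W_p\cap W_q$. If $p=j$, we are done. Otherwise, delete $x_p$ and replace $x_q$ by $x_q+x_p$. This is a relation of the same kind with one node fewer, so by induction its $j$th term lies in $\sum_{l\in J}(W_j\cap W_l)$. If $q\ne j$, that term is $x_j$. If $q=j$, it is $x_j+x_p$, and $x_p\in W_j\cap W_p$. In both cases $x_j$ lies in the right side.
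\end{proof}

\section{Main Results}\label{sec:main}

The argument has three parts. In Section~\ref{sec:construct}, we construct a structured realization whenever $d(G)\le\gamma-2$. In Section~\ref{sec:loops}, we bound $d(G)$ and $d(K)$ using any structured feedback loop, stable or not. In Section~\ref{sec:threshold}, we show that the bound cannot be raised, and collect the conclusions in Corollary~\ref{cor:main}. Section~\ref{sec:complexity} then addresses plants for which no bound is assumed.

\subsection{Construction of Structured Realizations}\label{sec:construct}

The following observation explains why eigenvectors matter and the lengths of Jordan chains do not.

\begin{lem}\label{lem:few}
Let $M$ be a nilpotent operator on a finite-dimensional space, with $\dim\ker M=g$. Any finite sum of $M$-invariant subspaces equals the sum of at most $g$ of them.
\end{lem}
\begin{proof}
Let $Z$ be the sum. Then $\dim(Z/MZ)=\dim\ker(M|_Z)\le g$. We can therefore choose at most $g$ of the subspaces so that their sum $Z'$ satisfies $Z=Z'+MZ$. Since $Z'$ is invariant, iterating gives $Z=Z'+M^tZ$ for all $t$. Hence $Z=Z'$.
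\end{proof}

\begin{thm}\label{thm:construct}
Let $(A,B,C)$ be a real minimal realization of a strictly proper transfer matrix in $\cS(\Rp,k,m)$. Suppose that for each $\lambda\in\Cx$ there is an $F\in\cS(\Cx,m,k)$ with
\begin{equation}\label{eq:hyp}
\dim\ker(\lambda I-A-BFC)\le\gamma-2 .
\end{equation}
Define $W_j$ by~\eqref{eq:W}, and choose any real subspaces $X_j$ such that
\begin{equation}\label{eq:X}
W_j=X_j\oplus W_j^+,\qquad\text{where}\quad W_j^+=\sum_{l\in\dn j\setminus\{j\}}W_l .
\end{equation}
Let the columns of $T_j$ be a basis of $X_j$. Then $T=\bmat{T_1&\cdots&T_N}$ is square and invertible, and $(T^{-1}AT,\,T^{-1}B,\,CT)$ is a structured minimal realization.
\end{thm}
\begin{proof}
Define
\[
Y_j=W_j\cap\sum_{l>j}W_l ,
\]
where the sum runs over all larger labels. Clearly $W_j^+\subseteq Y_j$. The main step is to show that $Y_j=W_j^+$. It suffices to do this for the complexified subspaces.

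Write $A_F=A+BFC$ for structured $F$. By Lemma~\ref{lem:W}, both $Y_j$ and $W_j^+$ are invariant under every $A_F$. Let $x\in Y_j$. Then $C_ix=0$ for $i\notin\dn j$. Also $C_jx=0$, because $j\notin\dn l$ when $l>j$. Each nonzero term of~\eqref{eq:BFC} therefore has $i\in\dn j\setminus\{j\}$, and hence $l\in\dn j\setminus\{j\}$. It follows that $BFCx\in W_j^+$. Thus all the $A_F$ induce the same operator on $Y_j/W_j^+$.

Suppose that $Y_j\ne W_j^+$, and let $\lambda$ be an eigenvalue of this operator. Choose $F$ satisfying~\eqref{eq:hyp} at $\lambda$, and put $g=\dim\ker(\lambda I-A_F)$. Since $\lambda$ is an eigenvalue of $A_F$, we have $1\le g\le\gamma-2$. In particular $\gamma\ge3$.

Let $\Pi$ be the spectral projector of $A_F$ at $\lambda$. It is a polynomial in $A_F$, so it maps each of the subspaces $W_l$, $Y_j$ and $W_j^+$ into itself. Take an eigenvector for $\lambda$ in $Y_j/W_j^+$, lift it to $x_0\in Y_j$, and put $x=\Pi x_0$. The polynomial defining $\Pi$ has the value $1$ at $\lambda$, so $x-x_0\in W_j^+$. Therefore
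\[
x\in W_j,\qquad x\notin W_j^+,\qquad x\in\sum_{l>j}\Pi W_l .
\]
Apply Lemma~\ref{lem:few} to the nilpotent operator $A_F-\lambda I$ on $\im\Pi$. It gives a set $J\subseteq\{j+1,\dots,N\}$ with $|J|\le g\le\gamma-2$ such that $x\in\sum_{l\in J}\Pi W_l\subseteq\sum_{l\in J}W_l$. By Lemma~\ref{lem:dist},
\[
x\in\sum_{l\in J}(W_j\cap W_l).
\]
The subspace $W_j\cap W_l$ consists of the vectors with support in $\dn j\cap\dn l$. By Lemma~\ref{lem:join}, it is either zero or equal to $W_h$ for some $h\in\dn j\cap\dn l$. In the latter case $h\ge l>j$, so $W_h\subseteq W_j^+$. Hence $x\in W_j^+$, a contradiction. This proves that $Y_j=W_j^+$.

We now return to the real subspaces. Descending induction on $j$ in~\eqref{eq:X} gives $W_j=\sum_{l\in\dn j}X_l$. By Lemma~\ref{lem:W}(iii), the $X_j$ span the state space. They are independent, because
\[
X_j\cap\sum_{l>j}X_l\ \subseteq\ X_j\cap Y_j\ =\ X_j\cap W_j^+\ =\ 0 .
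\]
So $T$ is invertible. Finally, \eqref{eq:V} holds with $V_j=W_j$, which means that the transformed realization is structured.
\end{proof}

\begin{cor}\label{cor:d}
If $G$ is structured and $d(G)\le\gamma-2$, then $G$ is $\cS$-realizable. A structured, stabilizable and detectable realization is obtained by applying Theorem~\ref{thm:construct} to $G_u$, realizing $G_s$ one block column at a time, and connecting the two in parallel.
\end{cor}
\begin{proof}
For a minimal realization of $G_u$, the condition $d(G)\le\gamma-2$ is the hypothesis of Theorem~\ref{thm:construct}. The parallel connection is the one in the proof of Proposition~\ref{prop:unstable}.
\end{proof}

\begin{rem}
The gains $F$ and the number $\gamma$ are used only in the proof. Computing $T$ requires $N$ unobservable subspaces and $N$ complements. Whenever the resulting $T$ is square, it is invertible and yields a structured realization, whether or not~\eqref{eq:hyp} holds.
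\end{rem}

\subsection{Feedback Loops Bound the Multiplicity}\label{sec:loops}

Definition~\ref{def:d} uses static gains and ignores the stable part of the plant. We show next that neither restriction matters: a dynamic structured controller cannot leave fewer eigenvectors.

For $\lambda\in\Cx$, let $\mu_\lambda$ be the dimension of the space of complex vectors $(x,\xi,u,y)$ satisfying
\begin{equation}\label{eq:pencil}
\begin{aligned}
\lambda x&=A_Gx+B_Gu, &\qquad y&=C_Gx+D_Gu,\\
\lambda\xi&=A_K\xi+B_Ky, & u&=C_K\xi+D_Ky .
\end{aligned}
\end{equation}
If the loop~\eqref{eq:loop} is well-posed, then $\mu_\lambda=\dim\ker(\lambda I-\bar A)$.

\begin{thm}\label{thm:loop}
Suppose $G\in\cS(\Rp,k,m)$ and $K\in\cS(\Rp,m,k)$, with any stabilizable and detectable realizations. Let $\lambda$ be unstable.
\begin{enumerate}[(i)]
\item $d_\lambda(G)\le\mu_\lambda$ and $d_\lambda(K)\le\mu_\lambda$.
\item If $K+\Delta$ stabilizes $G$, where $\Delta\in\RHinf$ has normal rank at most $g$ and need not be structured, then $\mu_\lambda\le g$.
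\end{enumerate}
\end{thm}
\begin{proof}
By symmetry, it suffices to prove~(i) for $G$. We use twice the fact that a sufficiently small perturbation of a matrix cannot increase the dimension of its kernel.

Choose coordinates $x=(x_s,x_u)$ in which $A_G=\diag(A_s,A)$, where $A_s$ is Hurwitz and the unstable part $(A,B,C)$ is a minimal realization of $G_u$. In the equation for $\xi$ only, replace $\lambda$ by a nearby point $\lambda'$ that is not an eigenvalue of $A_K$. Then $x_s$, $y$ and $\xi$ can be eliminated, leaving
\[
(\lambda I-A)x_u=Bu,\qquad u=K_0\big(Cx_u+G_s(\lambda)u\big),
\]
where $K_0=K(\lambda')$ is structured. The solution space has dimension at most $\mu_\lambda$.

The polynomial $t\mapsto\det(I-tK_0G_s(\lambda))$ equals $1$ at $t=0$, so it has finitely many roots. Replace $K_0$ by $tK_0$, with $t$ close to $1$ and not a root. Now $u$ can be eliminated too, and we obtain
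\[
\dim\ker(\lambda I-A-BFC)\le\mu_\lambda,\qquad F=\big(I-tK_0G_s(\lambda)\big)^{-1}tK_0 .
\]
This $F$ is structured, which proves~(i).

For~(ii), connect the realization of $K$ in parallel with a minimal realization of $\Delta$. The result is stabilizable and detectable, so its loop with $G$ is well-posed and has a Hurwitz state matrix. Eliminating the states of $\Delta$, we find that~\eqref{eq:pencil} has only the zero solution when $D_K$ is replaced by $D_K+\Delta(\lambda)$. This replacement changes the coefficient matrix by a matrix of rank at most $g$. Hence $\mu_\lambda\le g$.
\end{proof}

In particular, every $\cS$-stabilizable plant has $d(G)=0$, so the construction of Corollary~\ref{cor:d} applies to it on any graph.

\subsection{The Threshold is Sharp}\label{sec:threshold}

By Corollary~\ref{cor:d}, a structured system is $\cS$-realizable if, in a minimal realization, each unstable eigenvalue has at most $\gamma-2$ Jordan blocks. Every other Jordan structure occurs in a counterexample.

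\begin{thm}\label{thm:sharp}
Suppose $\gamma<\infty$. Let $A$ be any real square matrix that has an unstable eigenvalue of geometric multiplicity at least $\gamma-1$. Then there are index sets $k,m$ and real matrices $B,C$ such that $(A,B,C)$ is minimal, and $G=C(sI-A)^{-1}B$ belongs to $\cS(\Rp,k,m)$ but is not $\cS$-realizable.
\end{thm}

The proof is in Appendix~\ref{app:counter}. We can now state the main result, in which $G$ and $K$ range over structured systems with arbitrary compatible index sets.

\begin{cor}[Main Result]\label{cor:main}
For any transitively closed acyclic graph $\cS$ with self-loops and any integer $g\ge0$, the following are equivalent.
\begin{enumerate}[(i)]
\item $g\le\gamma(\cS)-2$.
\item Every $G$ with $d(G)\le g$ is $\cS$-realizable.
\item Whenever $G$ and $K$ form a well-posed loop in which each unstable eigenvalue of $\bar A$ has geometric multiplicity at most $g$, both $G$ and $K$ are $\cS$-realizable.
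\item Whenever $K+\Delta$ stabilizes $G$ for some $\Delta\in\RHinf$ of normal rank at most $g$, not necessarily structured, both $G$ and $K$ are $\cS$-realizable.
\end{enumerate}
When these hold, the realizations are given by Corollary~\ref{cor:d}.
\end{cor}
\begin{proof}
Corollary~\ref{cor:d} shows that (i) implies (ii). Theorem~\ref{thm:loop} shows that (ii) implies both (iii) and (iv).

Suppose (i) fails, so that $g\ge\gamma-1$. Apply Theorem~\ref{thm:sharp} with $A=I_{\gamma-1}$ to obtain a plant $G$ that is not $\cS$-realizable, and take $K=0$. Then $\bar A=I_{\gamma-1}$, so (iii) fails. By minimality, $B$ has a right inverse $B^\dagger$ and $C$ has a left inverse $C^\dagger$. The constant matrix $\Delta=-2B^\dagger C^\dagger$ has rank $\gamma-1$, and $A+B\Delta C=-I$. So (iv) fails as well.
\end{proof}

Condition~(i) always holds for $g=0$. In that case, both (iii) and (iv) reduce to the main theorem of Lessard, Kristalny and Rantzer~\cite[Cor.~14]{lkr}. For larger $g$, statement~(iv) allows the stabilizing controller to violate the graph through a stable term of rank $g$.

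\subsection{Complexity of the General Case}\label{sec:complexity}

Above the threshold, some plants are $\cS$-realizable and others are not. One might hope to separate them by a further rank test. The next result shows that no test running in polynomial time on all graphs exists unless $\mathrm{P}=\mathrm{NP}$. Recall that $\exists\R$ is the class of problems that reduce in polynomial time to deciding an existential sentence about polynomial equations and inequalities over $\R$. It contains NP~\cite{ss}.

\begin{thm}\label{thm:hard}
The following problem is $\exists\R$-complete. Given a graph $\cS$ and a matrix $M\in\cS(\mathbb{Q},k,m)$, decide whether $\frac1{s-1}M$ is $\cS$-realizable.
\end{thm}

The proof is in Appendix~\ref{app:hard}. It uses graphs with three layers and $\gamma=2$.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that closed-loop stability enters the realizability theorem of~\cite{lkr} only through a count of unstable eigenvectors. Each graph tolerates $\gamma-2$ independent eigenvectors per unstable eigenvalue, and no more. Within this range, a structured realization can be read off from the subspaces $W_j$.

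Theorem~\ref{thm:construct} makes no reference to the location of the poles. If~\eqref{eq:hyp} holds for a minimal realization of $G-G(\infty)$, stable poles included, then $G$ has a structured realization whose order is its McMillan degree. The proofs also apply in discrete time with delay-free links, after changing the stability region and taking $\Delta=-B^\dagger C^\dagger$ in the proof of Corollary~\ref{cor:main}. We have not treated links with delays.

The threshold is sharp as a condition on multiplicities, but it is not necessary for an individual plant. For instance, if $G_u$ is a sum of terms with disjoint sets of poles, then Theorem~\ref{thm:construct} may be applied to each term on any transitively closed subgraph that carries it. Such a subgraph can have a larger value of $\gamma$. We do not know the complexity of deciding realizability when the graph is fixed, or when it is required to have $\gamma\ge3$.

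\begin{thebibliography}{99}\small

\bibitem{ac} B.~D.~O. Anderson and D.~J. Clements. Algebraic characterization of fixed modes in decentralized control. \emph{Automatica}, 17(5):703--712, 1981.

\bibitem{bg} P.~A. Bernstein and N.~Goodman. Power of natural semijoins. \emph{SIAM Journal on Computing}, 10(4):751--771, 1981.

\bibitem{bsv} G.~Blekherman, R.~Sinn, and M.~Velasco. Do sums of squares dream of free resolutions? \emph{SIAM Journal on Applied Algebra and Geometry}, 1(1):175--199, 2017.

\bibitem{duli} Y.~Du and J.~S. Li. Connectivity-constrained linear system realization: Feasibility and realizable sets. arXiv:2611.26811, 2026.

\bibitem{fagin} R.~Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. \emph{Journal of the ACM}, 30(3):514--550, 1983.

\bibitem{huhn} A.~P. Huhn. Schwach distributive Verb\"ande I. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 33:297--305, 1972.

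\bibitem{kr} D.~Kelly and I.~Rival. Crowns, fences, and dismantlable lattices. \emph{Canadian Journal of Mathematics}, 26:1257--1271, 1974.

\bibitem{lrg} Q.-T. Le, E.~Riccietti, and R.~Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. \emph{SIAM Journal on Matrix Analysis and Applications}, 44(2):503--529, 2023.

\bibitem{lkr} L.~Lessard, M.~Kristalny, and A.~Rantzer. On structured realizability and stabilizability of linear systems. In \emph{American Control Conference}, 2013. Numbering as in arXiv:1212.1839.

\bibitem{nve} M.~Naghnaeian, P.~G. Voulgaris, and N.~Elia. A Youla operator state-space framework for stably realizable distributed control. arXiv:1910.01045, 2019.

\bibitem{pajic} M.~Pajic, R.~Mangharam, G.~J. Pappas, and S.~Sundaram. Topological conditions for in-network stabilization of dynamical systems. \emph{IEEE Journal on Selected Areas in Communications}, 31(4), 2013.

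\bibitem{rantzer} A.~Rantzer. Realizability and internal model control on networks. arXiv:1812.07748, 2018.

\bibitem{ss} M.~Schaefer and D.~\v{S}tefankovi\v{c}. Fixed points, Nash equilibria, and the existential theory of the reals. \emph{Theory of Computing Systems}, 60(2):172--193, 2017.

\bibitem{thz} S.~ter Horst and J.~Zeelie. Realization theory for poset-causal systems: Controllability, observability and duality. arXiv:2010.05582, 2020.

\bibitem{vamsi} A.~S.~M. Vamsi and N.~Elia. Optimal distributed controllers realizable over arbitrary networks. \emph{IEEE Transactions on Automatic Control}, 61(1):129--144, 2016.

\bibitem{wd} S.-H. Wang and E.~J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Transactions on Automatic Control}, 18(5):473--478, 1973.

\end{thebibliography}

\appendix

\section{Proof of Sharpness}\label{app:counter}

Here we prove Theorem~\ref{thm:sharp}, and then identify $G_2$ from~\eqref{eq:ex} as a special case.

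\begin{proof}
We may assume that all eigenvalues of $A$ are unstable. Indeed, a Hurwitz block can be attached to node~1 through additional inputs and outputs of its own. This adds only zero rows and columns to $G_u$, so by Proposition~\ref{prop:unstable} it does not affect realizability.

Let $A$ have order $\nu$, put $r=\gamma$, and fix a crown $a_1,\dots,a_r,b_1,\dots,b_r$. Only the nodes $a_p$ will have inputs, and only the nodes $b_q$ will have outputs. We must rule out a decomposition satisfying~\eqref{eq:V}.

Suppose first that $r=2$. Take $B_{a_1}=B_{a_2}=I$ and $C_{b_1}=C_{b_2}=I$. The realization is minimal and $G$ is structured. Given a decomposition satisfying~\eqref{eq:V}, choose $l$ with $X_l\ne0$. Since $V_{a_p}=\R^\nu$, we have $a_p\to l$ for $p=1,2$. Since $C_{b_q}X_l\ne0$, we have $l\to b_q$ for $q=1,2$. This contradicts the definition of a crown of size two.

Now suppose that $r\ge3$, and let $\lambda$ be an eigenvalue of geometric multiplicity at least $r-1$. By grouping the blocks of the real Jordan form, write
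\[
\R^\nu=R_1\oplus\dots\oplus R_{r-1},
\]
where each $R_p$ is $A$-invariant and its complexification contains an eigenvector $v_p$ for $\lambda$. If $\lambda$ is real, choose the $v_p$ to be real. Define one more nonzero invariant subspace,
\[
R_r=\big\{\re\big(c\,(v_1+\dots+v_{r-1})\big)\ \big|\ c\in\Cx\big\}.
\]
Every nonzero vector of $R_r$ has a nonzero component $\re(cv_p)$ in each $R_p$ with $p<r$. For nonreal $\lambda$, this is because $v_p$ and $\bar v_p$ are independent. It follows that any $r-1$ of the subspaces $R_1,\dots,R_r$ are independent. Writing $R_P=\sum_{p\in P}R_p$, we conclude that
\begin{equation}\label{eq:indep}
R_P\cap R_Q=R_{P\cap Q}\qquad\text{whenever } P\cup Q\ne\{1,\dots,r\}.
\end{equation}

Choose $B$ and $C$ so that, with indices modulo $r$,
\[
\im B_{a_p}=R_p,\qquad \ker C_{b_q}=\sum_{p\notin\{q-1,q\}}R_p .
\]
If $a_p\not\to b_q$, then $C_{b_q}$ annihilates the invariant subspace $R_p$. So $G$ is structured. We claim that
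\begin{equation}\label{eq:ker}
\bigcap_{q\notin\{p,p+1\}}\ker C_{b_q}=R_p .
\end{equation}
Intersect the kernels in the order $q=p+2,\dots,p+r-1$. After step $q$, the result is the sum of all the subspaces except $R_{p+1},\dots,R_q$. This follows by induction from~\eqref{eq:indep}, since that sum and $\ker C_{b_{q+1}}$ both omit $R_q$. The last step leaves $R_p$, as claimed.

By~\eqref{eq:ker}, $\ker C\subseteq R_1\cap R_2=0$. Also $\im B=\R^\nu$, so the realization is minimal. Suppose a decomposition satisfies~\eqref{eq:V}. Then $V_{a_p}$ contains $\im B_{a_p}$ and lies in the intersection~\eqref{eq:ker}, so $V_{a_p}=R_p$ for every $p$. Choose $l\in\dn a_r$ with $X_l\ne0$. Since $V_{a_1}+\dots+V_{a_{r-1}}=\R^\nu$, we must also have $l\in\dn a_p$ for some $p<r$. But then $X_l\subseteq R_p\cap R_r=0$, a contradiction.
\end{proof}

For $G_2$, factor the residue of $H_2$ as $CB$ with inner dimension two. The three columns of $B$ span distinct lines and sum to zero, and row $q$ of $C$ is nonzero and annihilates column $q+1$. This is the construction above with $r=3$ and $A=I_2$. So $G_2$ is not $\cS$-realizable.

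\section{Proof of Hardness}\label{app:hard}

Here we prove Theorem~\ref{thm:hard}.

\begin{proof}
Let $M=CB$ be a rational factorization with inner dimension $\nu=\rank M$, so that $(I,B,C)$ is a minimal realization. Let $e_1,\dots,e_\nu$ be the standard basis. By Proposition~\ref{prop:unstable}, realizability is equivalent to the existence of a real invertible matrix $T$ and nodes $\ell(1),\dots,\ell(\nu)$ such that
\begin{equation}\label{eq:place}
C_iTe_t=0\ \text{ unless }\ell(t)\to i,\qquad
e_t^{\mathsf T}T^{-1}B_j=0\ \text{ unless } j\to\ell(t).
\end{equation}
Taking the entries of $T$ and $T^{-1}$ as variables, with one disjunction over the nodes for each $t$, gives an existential sentence of polynomial length. So the problem is in $\exists\R$.

Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\R$-complete~\cite{ss}. Introduce a variable for each sum $x_i+x_j$ and use $2x_ix_j=(x_i+x_j)^2-x_i^2-x_j^2$. Any such system then takes the form
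\begin{equation}\label{eq:quad}
E_1x+E_2z=h,\qquad z_t=x_t^2\quad(t=1,\dots,p),
\end{equation}
with rational $E_1,E_2,h$. We encode~\eqref{eq:quad} as an instance of~\eqref{eq:place} with $\nu=3p+1$.

Define subspaces $P_1,\dots,P_\nu$ of $\R^\nu=\R\times\R^p\times\R^p\times\R^p$ by
\begin{align*}
P_1&=\{(\tau,x,z,z+x)\mid E_1x+E_2z=\tau h\},\\
P_{1+t}&=\spn\{e_{1+t},\ e_{1+p+t}+e_{1+2p+t}\}&&(1\le t\le p),\\
P_l&=\spn\{e_l\}&&(l>p+1).
\end{align*}
Let $Q_l$ be the space of row vectors $q$ with $q_i=0$ for all $i>l$, subject also to
\[
q_1=0\ \text{ if } l=1+p+t,\qquad q_1=q_{1+t}\ \text{ if } l=1+2p+t\qquad(1\le t\le p).
\]
Vectors in $P_l$ vanish before position $l$, so
\begin{equation}\label{eq:pair}
qv=q_lv_l\qquad\text{for all } q\in Q_l \text{ and } v\in P_l .
\end{equation}

The graph has three layers: sources $a_0,a_0',a_1,\dots,a_\nu$, middle nodes $c_1,\dots,c_\nu$, and sinks $b_0,b_0',b_1,\dots,b_\nu$. Besides self-loops, it has every edge from an earlier layer to a later one, except for $a_l\to c_l$ and $c_l\to b_l$ with $1\le l\le\nu$. It is transitive, because every source has an edge to every sink.

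Only sources have inputs and only sinks have outputs. Set $B_{a_0}=B_{a_0'}=I$ and $C_{b_0}=C_{b_0'}=I$. For $l\ge1$, let $B_{a_l}$ be a rational matrix with left kernel $Q_l$, and let $C_{b_l}$ be a rational matrix with kernel $P_l$. Then $M=CB$ is structured, has rank $\nu$, and can be computed in polynomial time.

Suppose~\eqref{eq:place} holds. Since $Te_t\ne0$, the node $\ell(t)$ has edges to both $b_0$ and $b_0'$, so it is not a sink. Similarly, it is not a source. If $\ell(t)=c_l$, then~\eqref{eq:place} says exactly that column $t$ of $T$ lies in $P_l$ and row $t$ of $T^{-1}$ lies in $Q_l$. Two indices cannot share the same $l$, since by~\eqref{eq:pair} the corresponding $2\times2$ principal submatrix of $T^{-1}T=I$ would have rank at most one. After permuting the columns of $T$, we may therefore assume that $\ell(l)=c_l$ for all $l$. By~\eqref{eq:pair}, $T_{ll}\ne0$, and we rescale the columns so that $T_{ll}=1$.

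With this normalization, the conditions on the columns say exactly that
\[
T=\bmat{1&0&0&0\\x&I&0&0\\z&Y&I&0\\z+x&Y&0&I},
\qquad\text{so that}\qquad
T^{-1}=\bmat{1&0&0&0\\-x&I&0&0\\Yx-z&-Y&I&0\\Yx-z-x&-Y&0&I},
\]
where $Y=\diag(y_1,\dots,y_p)$ and $E_1x+E_2z=h$. The conditions on the rows of $T^{-1}$ are then
\[
y_tx_t-z_t=0,\qquad y_tx_t-z_t-x_t=-y_t\qquad(t=1,\dots,p).
\]
These are equivalent to $y_t=x_t$ and $z_t=x_t^2$. Thus~\eqref{eq:quad} has a real solution. Conversely, a real solution of~\eqref{eq:quad} gives a matrix $T$ of the displayed form, with $Y=\diag(x)$, that satisfies~\eqref{eq:place} with $\ell(l)=c_l$. Hence $\frac1{s-1}M$ is $\cS$-realizable if and only if~\eqref{eq:quad} is solvable.
\end{proof}

\end{document}
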